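# When Are the Types of a Graded Mixture Identified? Sharp Thresholds for Generic Distribution-Free Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graded mixture, each observation is a random convex combination of independent draws from $K$ latent types. The types are usually identified through parametric assumptions or conditions on purity. We ask what can be recovered without either. The data are $P$ features in $N$ groups that share the types and differ in their membership laws. Call a model generic if its type and membership moments satisfy no polynomial relation with rational coefficients. For bounded types, we prove that a generic model is identifiable among all $K$-type models if and only if $P\ge K$ and $N\ge K+1$. Sufficiency extends to types with an exponential moment, and each type or membership moment can then be estimated at the root-$n$ rate. Gaussian types and Dirichlet memberships are not generic, so we also give explicit rank conditions that cover them, with $K^2$ groups and outside countably many noise levels. For two Gaussian types satisfying a covariance rank condition, three Beta groups with a common concentration and distinct means suffice at every noise level.

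## 1 Introduction

Hyperspectral unmixing and mixed-membership analysis of continuous data both describe a unit as an average of random draws, one from each type (Stein, 2003; Marco et al., 2024). The analyst wants to know what the types are and how strongly the units are blended. Neither is observed, and the population may contain no pure unit.

Dharmawan and Chin (2026) study the scalar case with two Gaussian types and Beta weights. They prove identifiability by expanding the moment generating function at infinity, and they show that separating graded from hard membership can take a very large sample. Their identification depends on the two parametric forms. If the types may have any law, a single population can always be explained as one pure type.

We ask which data identify the blend once both forms are dropped. We observe $N$ groups, such as regions of an image or cohorts in a study, and in group $g$

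$$
X=\sum_{k=1}^K U_kY_k\in\mathbb R^P,\qquad Y_k\sim F_k,\qquad U\sim G_g, \tag{1}
$$

with $U,Y_1,\dots,Y_K$ independent. The type laws $F_k$ are unknown and common to the groups. Features may be arbitrarily dependent within a type. Each $G_g$ is an unknown law on the simplex.

The main result locates two thresholds (Section 3). A generic model with bounded types is identifiable exactly when there are at least $K$ features and at least $K+1$ groups. The memberships may all lie in an arbitrarily small region in the middle of the simplex, and the pure types are still determined. Groups alone do not identify a mixture with hard membership, so the blending itself supplies the information.

**Contributions.**

- Identifiability of generic models with an exponential moment when $P\ge K$ and $N\ge K+1$, with root-$n$ estimation of their moments. Both thresholds are necessary for bounded types (Section 3).
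- Explicit rank conditions that give identifiability from $K^2$ groups at all but countably many noise levels. A single-sample version needs two blocks of features that are independent within each type (Section 4).
- Identifiability of the two-type Gaussian–Beta model against all two-type competitors, from three groups with a common concentration and under a covariance rank condition. With two features the type means are given by the roots of one quadratic (Section 5).

## 2 Model and Related Work

### 2.1 The grouped graded mixture

Throughout, $K\ge2$ and each true type has a moment generating function that is finite near zero. Its moments therefore determine its law. A model is *identifiable* if every model (1) with $K$ types and the same $N$ laws of $X$ is a relabeling of it. The competing model is otherwise unrestricted.

Write $\mathbb E_g$ for expectation in group $g$, and let $\theta$ be the array of all moments

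$$
\mathbb E\,Y_k^{\nu}\quad(\nu\in\mathbb N^P\setminus\{0\}),\qquad 
\mathbb E_g\,U_1^{\alpha_1}\cdots U_{K-1}^{\alpha_{K-1}}\quad(\alpha\in\mathbb N^{K-1}\setminus\{0\}).
$$

The model is *generic* if the entries of $\theta$ are algebraically independent over $\mathbb Q$. This is typical in the following sense.

**Lemma 1 (Generic models are typical).** *Take any model and any $\epsilon\in(0,1)$. Replace each of its $K+N$ laws $F$ by $(1-\epsilon)F+\epsilon\sum_{i\ge1}2^{-i}\delta_{\zeta_i}$. Draw all the atoms independently, uniformly from a ball in $\mathbb R^P$ for the types and from a ball in the simplex for the memberships. The resulting model is generic almost surely.*

For the explicit results we write

$$
Y_k=\mu_k+\sigma Z_k,\qquad \mathbb EZ_k=0,\qquad \operatorname{Cov}Z_k=\Sigma_k,
$$

and vary the noise level $\sigma>0$ with the $\mu_k$ and the laws of the $Z_k$ fixed. Let $\Pi$ be the orthogonal projection onto the vectors perpendicular to every $\mu_k-\mu_l$. We use two conditions.

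- **(A1)** The means $\mu_1,\dots,\mu_K$ are affinely independent.
- **(A2)** The matrices $\Pi\Sigma_1,\dots,\Pi\Sigma_K$ are linearly independent.

Together they require $P\ge K$. They can be met whenever $P\ge K$: take $w\ne0$ in the range of $\Pi$ and choose covariances for which the vectors $\Sigma_kw$ are independent.

### 2.2 Related work

**Instances of the model.** With Gaussian types, (1) is the normal compositional model (Stein, 2003). It is also the mechanism of Marco et al. (2024) when the draws are independent. Halimi et al. (2015) use the grouped design, fitting Gaussian materials to an image whose regions have different abundance laws. Zhou et al. (2018) argue that real materials are often not Gaussian. Dharmawan and Chin (2026) treat $K=2$, $P=1$ and $N=1$, which lies below both thresholds.

**Identifiability.** Results on recovering a simplex typically assume pure units (Qing, 2026), sufficiently pure units (Lin et al., 2015), or a specified weight law (Wu et al., 2022).

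For hard membership, groups give only partial identification (Henry et al., 2014). Point identification has been obtained by adding tail restrictions (Jochmans et al., 2017), irreducibility (Katz-Samuels et al., 2019), or independence of features (Kanamori et al., 2026). Single-sample results use three conditionally independent measurements (Hall and Zhou, 2003; Hu and Schennach, 2008; Allman et al., 2009).

If $U$ were observed, (1) would be a random coefficient regression (Beran and Hall, 1992). We know of no earlier identifiability theorem for (1) in which $U$ is unobserved and both sets of laws are unrestricted.

**Techniques.** Genericity through algebraic independence is standard in rigidity theory (Connelly, 2005). The link between identifiability and membership in a field of observable quantities is also standard; see Hong et al. (2020). We adapt two ideas from projective geometry: comparing the tangent spaces of two decompositions (Chiantini and Ciliberto, 2002), and reading a product structure from second derivatives (Griffiths and Harris, 1979). The recovery of the means in Section 4 is related to joint diagonalization in source separation (Belouchrani et al., 1997).

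## 3 Identifiability

Proofs for this section are in Appendix A.

### 3.1 Moment forms

For variables $(t_0,t)\in\mathbb R\times\mathbb R^P$ and $\alpha\in\mathbb N^K$, put

$$
h_{k,a}=\frac{\mathbb E(t_0+t^\top Y_k)^a}{a!},\qquad x_k=h_{k,1},\qquad h_\alpha=\prod_kh_{k,\alpha_k},\qquad \lambda^\alpha=(\mathbb E_gU^\alpha)_{g\le N}.
$$

The memberships sum to one, so the multinomial theorem gives

$$
M_m:=\Big(\frac{\mathbb E_g(t_0+t^\top X)^m}{m!}\Big)_{g\le N}=\sum_{|\alpha|=m}\lambda^\alpha h_\alpha . \tag{2}
$$

The vector of polynomials $M_m$ is observable. Let $\mathcal E_m$ be the span of the $h_\alpha$ with $|\alpha|=m$, and let $\mathcal E_m^l$ be the span of those that also have $\alpha_l=0$. We write $e_k$ for the unit multi-indices.

Call the types *regular* if, for every $m\ge0$ and every $l$, the forms

$$
h_\alpha\quad(|\alpha|=m+1),\qquad x_lh_\beta\quad(|\beta|=m,\ \beta_l\ge1)
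$$

are jointly linearly independent. Since $x_lh_\beta=h_{\beta+e_l}$ when $\beta_l=0$, regular types satisfy

$$
f\in\mathcal E_m,\ \ x_lf\in\mathcal E_{m+1}\ \Longrightarrow\ f\in\mathcal E_m^l,
\qquad\qquad
\bigcap_{l\ne k}\mathcal E_m^l=\operatorname{span}\{h_{k,m}\}. \tag{3}
$$

Thus multiplication by $x_l$ detects whether a form involves type $l$.

**Lemma 2 (Regularity).** *Under (A1) and (A2), the types are regular for all but countably many $\sigma$. If $P\ge K$, the types of every generic model are regular.*

### 3.2 The two thresholds

**Theorem 3 (Sharp thresholds).**

*(a) If $P\ge K$ and $N\ge K+1$, every generic model is identifiable. Moreover, every label-invariant polynomial in $\theta$ with rational coefficients equals, on generic models, a fixed rational function of finitely many observed moments.*

*(b) If $N\le K$, no generic model is identifiable. If $P\le K-1$, no generic model with bounded types is identifiable, whatever the number of groups.*

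*Proof sketch of (a).* A field-theoretic argument reduces the problem to comparing two generic moment arrays. A membership law has $O(L^{K-1})$ moments of order up to $L$. When $P\ge K$, a type has at least a constant multiple of that number at order $L$ alone. We can therefore vary the high-order forms $h_{k,a}$ in all but boundedly many directions while holding the memberships of both arrays fixed.

The map (2) is affine in each type separately, so it has no curvature along a variation of one type. A count of transcendence degrees shows that, at a suitable order, varying one type of the second array varies only one type of the first. The resulting identity, combined with (3), matches the type moments order by order. ∎

**Corollary 4 (Root-$n$ estimation).** *In Theorem 3(a), label the types by the increasing first coordinates of their means. For each entry $f$ of $\theta$ there is an estimator $\hat f$, based on $n$ independent observations per group, such that $\sqrt n(\hat f-f)$ has a centered normal limit under every generic model.*

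**Remark 5 (Hard membership).** Suppose that membership is hard, $F_1\ne F_2$, and every group contains type 2. For small $\epsilon$, we can replace $F_1$ by $(1-\epsilon)F_1+\epsilon F_2$ and adjust the weights without changing any observed law. No finite number of such groups removes this ambiguity.

## 4 Explicit Conditions

The moments of a Gaussian or Dirichlet law satisfy polynomial relations, so Theorem 3 does not cover these laws. With more groups, genericity can be replaced by a rank condition. Proofs for this section and the next are in Appendix B.

- **(A3)** For every $m\ge1$, the vectors $\lambda^\alpha$, with $\alpha$ ranging over the distinct multi-indices $me_k+e_l$ ($1\le k,l\le K$), are linearly independent.

**Theorem 6 (Identifiability from $K^2$ groups).** *Assume (A1) and (A2). For all but countably many $\sigma$, the model is identifiable for every collection of membership laws satisfying (A3). Condition (A3) holds for $N=K^2$ Dirichlet groups at Lebesgue-almost every choice of their parameters.*

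Some condition on the covariances is needed. Take two Gaussian types with equal covariance and memberships in a compact subset of $(0,1)$. The draws

$$
\frac{Y_1+\epsilon Y_2}{1+\epsilon},\qquad \frac{Y_2-\epsilon Y_1}{1-\epsilon}
$$

are independent, and for small $\epsilon$ they give a second representation of every group.

A second block of features can take the place of the groups.

**Corollary 7 (A single sample).** *Let $N=1$, and suppose the support of $U$ has nonempty interior in the simplex. Suppose the features split into two blocks that are independent within each type. Let the first block satisfy (A1) and (A2), and let the second satisfy (A1). Then, for all but countably many $\sigma$, the model is identifiable among all $K$-type models with the same block independence.*

The corollary can be applied with $2K-1$ features.

## 5 Two Types

For two types, the smallest possible number of groups also works under explicit conditions. Write $\Delta=\mu_1-\mu_2$. Conditions (A1) and (A2) together say that $\Delta\Delta^\top$, $\Sigma_1$ and $\Sigma_2$ are linearly independent.

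**Theorem 8 (Three Beta groups).** *Let $K=2$ and assume (A1) and (A2). In groups $g=1,2,3$, let $U_1\sim\mathrm{Beta}(c\pi_g,c(1-\pi_g))$, with $c>0$ and distinct $\pi_g\in(0,1)$. The model is identifiable for all but countably many $\sigma$. If the types are Gaussian, it is identifiable for every $\sigma$.*

The competitors here need not have Gaussian types or Beta memberships.

The type means have a closed form. Take $P=2$ and $\sigma=1$, and regard symmetric $2\times2$ matrices as vectors in $\mathbb R^3$. Define the observable quantities

$$
y(s)=(1-s)\,\mathbb E_1X+s\,\mathbb E_2X,\qquad 
Q(s)=\det\Big[\mathbb E_g\big(X-y(s)\big)\big(X-y(s)\big)^\top\Big]_{g=1,2,3}.
$$

**Proposition 9 (The type means solve a quadratic).** *Under the assumptions of Theorem 8, with $v=(1-s)\pi_1+s\pi_2$,*

$$
Q(s)=\pm\frac{2c}{c+1}\,v(1-v)\,\det[\Delta\Delta^\top,\Sigma_1,\Sigma_2]\prod_{g<g'}(\pi_g-\pi_{g'}). \tag{4}
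$$

*Hence $\mu_1$ and $\mu_2$ are the values of $y$ at the two roots of $Q$.*

*Given $n$ independent observations per group, interpolate the empirical determinant at $s=-1,0,1$ by a quadratic, and evaluate the empirical $y$ at its roots. There is a constant $C$, depending on the type laws and the $\pi_g$ but not on $c$, with the following property. If $\eta\in(0,1)$ and*

$$
\varepsilon:=\frac{C(1+1/c)}{\sqrt{n\eta}}\le1,
$$

*then with probability at least $1-\eta$ both means are estimated to within $\varepsilon$, up to labels.*

In the scalar single-sample model, Dharmawan and Chin (2026) report Cramér–Rao sample sizes for the separation, with $c$ learned, that rise from 1,259 at $c=1$ to about $10^7$ at $c=6$. With two features and three groups, the bound above improves as $c$ grows, and it does not require Gaussian types.

## 6 Discussion and Limitations

Conclusions about graded membership need not rest on a parametric form. For generic models with an exponential moment, $K$ features and $K+1$ groups determine all the laws in (1). This matters for design. With two types, a comparison of two groups always has a hard explanation, whereas a third group can determine the whole blend.

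**Limitations.** We assume independent draws, type laws shared across groups, and no separate additive noise. The number of types is fixed, since a hard model with $N$ types always fits.

Theorem 3 gives no bound on the order of the moments needed. Corollary 4 is pointwise, concerns moments rather than entire laws, and may have large constants. The necessity of $P\ge K$ is proved only for bounded types.

For Gaussian–Dirichlet models with $K\ge3$, we do not close the gap between $K+1$ and $K^2$ groups. We also do not know whether identifiability actually fails at any of the excluded noise levels.

## References

Allman, E. S., Matias, C., and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37, 3099–3132.

Belouchrani, A., Abed-Meraim, K., Cardoso, J.-F., and Moulines, E. (1997). A blind source separation technique using second-order statistics. *IEEE Transactions on Signal Processing*, 45, 434–444.

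Beran, R., and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Annals of Statistics*, 20, 1970–1984.

Chiantini, L., and Ciliberto, C. (2002). Weakly defective varieties. *Transactions of the AMS*, 354, 151–178.

Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*, 33, 549–563.

Dharmawan, H., and Chin, P. (2026). When is membership graded? Identifiability and resolution limits of a graded Gaussian mixture model. arXiv:2611.21863.

Griffiths, P., and Harris, J. (1979). Algebraic geometry and local differential geometry. *Annales scientifiques de l'ENS*, 12, 355–452.

Halimi, A., Dobigeon, N., and Tourneret, J.-Y. (2015). Unsupervised unmixing of hyperspectral images accounting for endmember variability. *IEEE Transactions on Image Processing*, 24, 4904–4917.

Hall, P., and Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Annals of Statistics*, 31, 201–224.

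Henry, M., Kitamura, Y., and Salanié, B. (2014). Partial identification of finite mixtures in econometric models. *Quantitative Economics*, 5, 123–144.

Hong, H., Ovchinnikov, A., Pogudin, G., and Yap, C. (2020). Global identifiability of differential models. *Communications on Pure and Applied Mathematics*, 73, 1831–1879.

Hu, Y., and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 195–216.

Jochmans, K., Henry, M., and Salanié, B. (2017). Inference on two-component mixtures under tail restrictions. *Econometric Theory*, 33, 610–635.

Kanamori, T., Hirose, Y., and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

Katz-Samuels, J., Blanchard, G., and Scott, C. (2019). Decontamination of mutual contamination models. *Journal of Machine Learning Research*, 20.

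Lin, C.-H., Ma, W.-K., Li, W.-C., Chi, C.-Y., and Ambikapathi, A. (2015). Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. *IEEE Transactions on Geoscience and Remote Sensing*, 53, 5530–5546.

Marco, N., Şentürk, D., Jeste, S., DiStefano, C., Dickinson, A., and Telesca, D. (2024). Functional mixed membership models. *Journal of Computational and Graphical Statistics*, 33, 1139–1149.

Qing, H. (2026). Mixed membership sub-Gaussian models. arXiv:2604.22633.

Stein, D. (2003). Application of the normal compositional model to the analysis of hyperspectral imagery. *IEEE Workshop on Advances in Techniques for Analysis of Remotely Sensed Data*, 44–51.

Wu, R., Ma, W.-K., Li, Y., So, A. M.-C., and Sidiropoulos, N. D. (2022). Probabilistic simplex component analysis. *IEEE Transactions on Signal Processing*, 70, 582–599.

Zhou, Y., Rangarajan, A., and Gader, P. D. (2018). A Gaussian mixture model representation of endmember variability in hyperspectral unmixing. *IEEE Transactions on Image Processing*, 27, 2242–2256.

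## Appendix A. Proofs for Sections 2 and 3

### A.1 Preliminaries

Primes denote a competing model. Its types may be taken to have all moments. Indeed, if $U'_k>0$ with positive probability in some group, then Fubini's theorem and $\mathbb E_g|X|^m<\infty$ give $\mathbb E|uY_k'+y|^m<\infty$ for some $u>0$ and $y$. A type that is never used can be replaced by the constant zero. Thus (2) holds for both models.

**Proof of Lemma 1.** Fix a nonzero polynomial $p$ with rational coefficients in $r$ entries of $\theta$. Condition on all atoms except the first $r$ of each law. The $r$ moments are polynomial functions of the remaining atoms.

Their Jacobian has full row rank at some point, because a nonconstant polynomial cannot have zero gradient throughout a ball. The image of the map therefore has interior. Hence $p$ is a nonzero polynomial in the atoms and vanishes with probability zero. There are countably many choices of $p$. ∎

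**Proof of Lemma 2.** By (A1), the linear forms $x_k$ are independent. Let $R=\mathbb R[x_1,\dots,x_K]$, let $R_m$ be its homogeneous part of degree $m$, and put $q_k=t^\top\Sigma_kt$. For $F\in R$ define

$$
\Phi F=\mathbb E\,F(x_1+\sigma t^\top Z_1,\dots,x_K+\sigma t^\top Z_K).
$$

Then $\Phi x^\alpha=\alpha!\,h_\alpha$, and $\Phi$ is the identity at $\sigma=0$. The $Z_k$ are independent and centered, so

$$
\Phi(x_lF)-x_l\Phi F=\sigma^2q_l\,\partial_lF+O(\sigma^3), \tag{5}
$$

where $\partial_l=\partial/\partial x_l$ and the remainder is polynomial in $\sigma$.

For $w$ in the range of $\Pi$, differentiation in the direction $(t_0,t)=(-w^\top\mu_1,w)$ annihilates $R$ and sends $q_k$ to $2w^\top\Sigma_kt$. Therefore (A2) gives, for constants $b_k$,

$$
0\ne F\in R,\quad F\sum_kb_kq_k\in R\quad\Longrightarrow\quad b=0. \tag{6}
$$

Fix $m\ge1$ and $l$. For $\sigma>0$, regularity at $(m,l)$ is equivalent to injectivity of the linear map

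$$
(F,H)\longmapsto\sigma^{-2}\{\Phi(x_lF)-x_l\Phi F\}+\Phi H
$$

on $x_lR_{m-1}\times R_{m+1}$. By (5), its matrix is polynomial in $\sigma$, and at $\sigma=0$ the map is $(F,H)\mapsto q_l\partial_lF+H$. If this vanishes, (6) gives $\partial_lF=0$, so $F=0$ and $H=0$.

Some maximal minor is thus a nonzero polynomial in $\sigma$, with finitely many roots. The case $m=0$ is (A1). Taking the union over $(m,l)$ proves the first claim.

For the second claim, regularity at $(m,l)$ says that a matrix has a nonzero maximal minor. Its entries are polynomials in the type moments with rational coefficients. When $P\ge K$, the first claim shows that some such minor is not the zero polynomial. That minor cannot vanish at a generic array. ∎

We repeatedly use the following fact. If $v_1,\dots,v_s$ are linearly independent constant vectors and every entry of $\sum_iv_if_i$ lies in a linear space, then every $f_i$ lies in that space.

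**Lemma 10 (Equal spans).** *Suppose $h'_{k,a}=h_{k,a}$ for all $k$ and all $a<m$. Let $d\ge m$. Suppose the forms $h_\alpha$ with $|\alpha|=d$ are independent, and so are the vectors $\lambda^\alpha$ with $|\alpha|=d$ and $\max_k\alpha_k\ge m$. Then $\mathcal E'_d=\mathcal E_d$.*

*Proof.* The space $\mathcal E'_d$ contains the entries of $M_d$ and every $h_\alpha$ of degree $d$ with $\max_k\alpha_k<m$. By (2) and the fact above, it contains the remaining $h_\alpha$ as well. So $\mathcal E_d\subseteq\mathcal E'_d$, and $\mathcal E_d$ already has the largest dimension that $\mathcal E'_d$ can have. ∎

### A.2 Varying one type at a time

In this subsection $P\ge K$ and $N=K+1$. We allow complex arrays $\theta$, with $h_\alpha$, $\lambda^\alpha$ and $M_m$ defined by the same polynomial formulas, and we take spans over $\mathbb C$. Lemma 10 and the second claim of Lemma 2 remain valid.

A generic array also has the following property.

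- **(G)** Any $K+1$ or fewer of the vectors $\lambda^\alpha$ of a common degree are linearly independent.

To see this, note that distinct monomials of one degree are independent functions on the simplex. A maximal minor is therefore nonzero for suitable point masses $G_g$, and so it is a nonzero polynomial in $\theta$.

Let $\mathbb F=\mathbb C(t_0,t)$. Regarding the $h_{k,a}$ in (2) as variables, put

$$
S_{k,a,j}=\frac{\partial M_{a+j}}{\partial h_{k,a}}=\sum_{|\beta|=j,\ \beta_k=0}\lambda^{ae_k+\beta}h_\beta .
$$

**Lemma 11 (Matching the types).** *Let $\theta$ and $\theta'$ be generic complex arrays with the same $M_m$ for all $m$. For every $r\ge1$ there are an order $a\ge1$, a relabeling of $\theta'$, and elements $\rho_{k,i}\in\mathbb F$ with $\rho_{k,0}\in\mathbb C\setminus\{0\}$, such that*

$$
S'_{k,a,j}=\sum_{i=0}^j\rho_{k,i}\,S_{k,a+i,j-i}\qquad(1\le k\le K,\ \ 0\le j\le r). \tag{7}
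$$

*Proof.* Let $L\ge\max(r,3)$ be a large integer. Implied constants depend only on $K$ and $r$. Put $V=\mathbb F^{\{1,\dots,K\}\times\{4L,\dots,11L\}}$.

Let $\mathcal D$ be the $\mathbb F$-vector space of derivations $\partial:\mathbb F\to\mathbb F$ that annihilate

- the variables $t_0$ and $t$;
- the entries of $\lambda^\alpha$ and $\lambda'^\alpha$ for $|\alpha|\le11L$;
- the forms $h_{k,a}$ for $a<4L$.

Write $\partial h=(\partial h_{k,a})\in V$, and set $W=\{\partial h:\partial\in\mathcal D\}$ and $W'=\{\partial h':\partial\in\mathcal D\}$.

*Step 1: $W$ has bounded codimension.* Let $h^0_{k,a}$ be $h_{k,a}$ at $t_0=0$. Its coefficients are the moments of type $k$ of order $a$, up to rational factors.

A derivation of $\mathbb C$ can be prescribed freely on an algebraically independent set. Hence there are derivations that annihilate all $\lambda^\alpha$ and all type moments of order below $4L$, and for which $\partial h^0$ is any given element of

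$$
V_0=\bigoplus_{k}\ \bigoplus_{a=4L}^{11L}\mathbb C[t]_a\subset V.
$$

Here $\mathbb C[t]_a$ is the space of forms of degree $a$. Extend these derivations to $\mathbb F$ by $\partial t_0=0$ and $\partial t=0$.

Requiring also that $\partial\lambda'^\alpha=0$ for $|\alpha|\le11L$ imposes at most $N\binom{11L+K-1}{K-1}$ linear conditions. The attainable vectors $\partial h^0$ thus form a complex subspace $W_0\subseteq V_0$ of at most that codimension.

Suppose the $\mathbb F$-span of $W_0$ has codimension $\kappa$ in $V$. It has a complement spanned by $\kappa$ coordinate axes, and $W_0$ meets the sum of the corresponding summands of $V_0$ only in zero. Consequently

$$
\kappa\binom{4L+P-1}{P-1}\le N\binom{11L+K-1}{K-1}.
$$

Since $P\ge K$, we obtain $\kappa\le C:=N3^{K-1}$. Finally, $h_{k,a}=\sum_it_0^ih^0_{k,a-i}/i!$, so $\partial h$ is the image of $\partial h^0$ under a fixed invertible triangular matrix. Therefore $\operatorname{codim}W\le C$.

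*Step 2: first derivatives.* Let $\mathsf J$ and $\mathsf H$ be the Jacobian and the Hessian of $(M_m)_{4L\le m\le11L}$ in the variables $h_{k,a}$ indexing $V$. Define $\mathsf J'$ and $\mathsf H'$ likewise.

Vectors in the domain and in the target are divided into blocks by their degree index. The *order* of a nonzero vector is the index of its first nonzero block. The matrix $\mathsf J$ is block triangular, and its diagonal block at $m$ has columns $\lambda^{me_1},\dots,\lambda^{me_K}$. By (G), it is injective and preserves order. The same holds for $\mathsf J'$.

For $\partial\in\mathcal D$ we have $\partial M_m=0$ when $m<4L$. Induction with (G) gives $\partial h'_{k,a}=0$ for $a<4L$. The chain rule then gives

$$
\mathsf J\,\partial h=\mathsf J'\,\partial h'. \tag{8}
$$

Hence $\mathsf JW=\mathsf J'W'$ and $\operatorname{codim}W'\le C$. It follows that $\mathsf JV$ has codimension at most $C$ in $\mathcal T:=\mathsf JV+\mathsf J'V$.

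Let $A_m$ be the $\mathbb F$-span of $\lambda^{me_1},\dots,\lambda^{me_K}$. Call $m$ *exceptional* if some vector in $\mathcal T$ has order $m$ and leading block outside $A_m$. No vector in $\mathsf JV$ has this property. Witnesses for distinct exceptional orders are therefore independent modulo $\mathsf JV$, and there are at most $C$ exceptional orders.

The vectors of $W'$ supported on type $k$ have codimension at most $C$ among all vectors supported on that type. They thus attain all but at most $C$ orders. Call $a\in[4L,5L]$ *good* if the orders $a,\dots,a+r$ are attained for every $k$. All but $O(1)$ values of $a$ are good.

For good $a$, elimination gives $\partial_{k,a}\in\mathcal D$ with the following properties. The vector $\partial_{k,a}h'$ is supported on type $k$, has entry one at order $a$, and has no other nonzero entry through order $a+r$. Put $\xi^{k,a}=\partial_{k,a}h$. By (8), this vector has order $a$.

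*Step 3: second derivatives.* Fix $k$ and good $a,b$. Write $\partial_1=\partial_{k,a}$, $\partial_2=\partial_{k,b}$, $\xi=\xi^{k,a}$ and $\zeta=\xi^{k,b}$. Applying $\partial_1\partial_2$ to the two expressions for $M$ gives

$$
\mathsf J\,\partial_1\partial_2h+\mathsf H(\xi,\zeta)=\mathsf J'\,\partial_1\partial_2h'+\mathsf H'(\partial_1h',\partial_2h').
$$

The last term is zero, because (2) is affine in the variables of any one type. Hence $\mathsf H(\xi,\zeta)\in\mathcal T$.

Define the polynomial

$$
p_{k,a,b}(u)=\sum_{l\ne l'}\sum_{i,i'}\xi_{l,i}\,\zeta_{l',i'}\,u_l^iu_{l'}^{i'}=\sum_\gamma p_\gamma u^\gamma .
$$

By (2), block $m$ of $\mathsf H(\xi,\zeta)$ equals $\sum_\gamma p_\gamma\sum_\beta\lambda^{\gamma+\beta}h_\beta$. The inner sum is over $\beta$ of degree $m-|\gamma|$ whose support is disjoint from that of $\gamma$.

Suppose $m\le11L$ is the lowest degree occurring in $p_{k,a,b}$. Then all earlier blocks vanish, and block $m$ is $\sum_{|\gamma|=m}p_\gamma\lambda^\gamma$. If $m$ is not exceptional, this block lies in $A_m$. We obtain the nontrivial relation

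$$
\sum_{|\gamma|=m}p_\gamma\,\omega_\gamma=0,\qquad 
\omega_\gamma:=\det\big[\lambda^\gamma,\lambda^{|\gamma|e_1},\dots,\lambda^{|\gamma|e_K}\big]. \tag{9}
$$

*Step 4: a single type.* We claim that, for some good $a$, each $\xi^{k,a}$ is supported on a single type through order $a+r$.

Suppose first that $K=2$. Choose a good $a$ with no exceptional order in $[2a,2a+r]$. The polynomial $p_{k,a,a}$ is twice the product of $\sum_i\xi_{1,i}u_1^i$ and $\sum_i\xi_{2,i}u_2^i$. If both types appeared by order $a+r$, its lowest part would be one monomial of degree at most $2a+r$. Then (9) would contradict (G).

Now let $K\ge3$. Consider the multi-indices $\gamma$ with $8L\le|\gamma|\le11L$ that have one or two nonzero entries, each at least $4L$. We first show that the monomials $u^\gamma$, together with $1$, are linearly independent on the simplex.

Raise each to degree $11L$ by multiplying by a power of $s=\sum_ku_k$. In every monomial of $u^\gamma s^{11L-|\gamma|}$, the exponents of size at least $4L$ occur exactly on the support of $\gamma$. Different supports therefore cannot cancel. Within one support the products are independent, because $u_l$, $u_{l'}$ and $s$ are independent linear forms. Finally, $s^{11L}$ contains a monomial with all exponents below $4L$, which none of the other products does.

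By genericity, the entries of these vectors $\lambda^\gamma$ are algebraically independent over $\mathbb Q$. For $\gamma$ with two nonzero entries, $\omega_\gamma$ is a nonzero linear form in its own vector $\lambda^\gamma$, with coefficients that depend only on the vectors $\lambda^{me_k}$. So these $\omega_\gamma$ are algebraically independent too.

Call a triple $(k,a,b)$ *active* if $a,b$ are good and the lowest degree of $p_{k,a,b}$ is at most $a+b+r$ and not exceptional. Each active triple gives a relation (9). Its coefficients lie in the field $\mathbb K$ generated over $\mathbb Q$ by the $O(L)$ entries $\xi^{k,a}_{l,a+i}$ with $0\le i\le r$.

The relation involves only those $\omega_\gamma$ whose two exponents lie in $[a,a+r]$ and $[b,b+r]$. Thus each relation involves $O(1)$ of the $\omega_\gamma$, and each $\omega_\gamma$ occurs in $O(1)$ relations. From $\nu$ active triples we can select at least $c_1\nu$ relations on disjoint sets of variables, where $c_1=c_1(K,r)>0$. If $w$ is the total number of the $\omega_\gamma$, then

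$$
w\le\operatorname{trdeg}_{\mathbb Q}\mathbb K(\omega)\le O(L)+w-c_1\nu .
$$

Hence $\nu=O(L)$.

Only $O(L)$ pairs $(a,b)$ have an exceptional order in $[a+b,a+b+r]$. The number of good pairs with $b>a+r$ is of order $L^2$. So for large $L$ there is such a pair for which every $p_{k,a,b}$ vanishes through degree $a+b+r$.

Fix $k$ and choose $l'$ with $\xi^{k,b}_{l',b}\ne0$. For $l\ne l'$ and $0\le i\le r$, the coefficient of $u_l^{a+i}u_{l'}^b$ in $p_{k,a,b}$ is $\xi^{k,a}_{l,a+i}\,\xi^{k,b}_{l',b}$, because $\xi^{k,b}$ vanishes below order $b$. Hence $\xi^{k,a}_{l,a+i}=0$, which proves the claim.

*Step 5: conclusion.* Let $\tau(k)$ be the type supporting $\xi^{k,a}$ through order $a+r$, and put $\rho_{k,i}=\xi^{k,a}_{\tau(k),a+i}$. Block $a$ of (8) reads $\lambda'^{ae_k}=\rho_{k,0}\lambda^{ae_{\tau(k)}}$. By (G) for $\theta'$, each $\rho_{k,0}$ is a nonzero constant and $\tau$ is a permutation. After relabeling, blocks $a,\dots,a+r$ of (8) are (7). ∎

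### A.3 Proof of the thresholds

**Lemma 12 (Two generic arrays).** *If $P\ge K$ and $N\ge K+1$, two generic complex arrays with the same $M_m$ for all $m$ differ by a relabeling.*

*Proof.* Apply Lemma 11 to the first $K+1$ groups. We prove by induction on $j=1,\dots,r$ that, for all $k$,

1. $\rho_{k,i}=0$ for $0<i<j$;
2. $\rho_{k,j}\in\mathcal E_j^k$;
3. $h'_{k,j}=h_{k,j}$.

The first statement is empty for $j=1$. For $j\ge2$, the induction hypothesis reduces (7) to

$$
S'_{k,a,j}-\rho_{k,0}S_{k,a,j}=\sum_{l\ne k}\lambda^{(a+j-1)e_k+e_l}\,x_l\,\rho_{k,j-1}+\lambda^{(a+j)e_k}\rho_{k,j}.
$$

Lemma 10, with $m=d=j$, gives $\mathcal E'_j=\mathcal E_j$, so the entries on the left lie in $\mathcal E_j$. The $K$ vectors on the right are independent by (G). Hence $x_l\rho_{k,j-1}\in\mathcal E_j$ for each $l\ne k$.

By (3), $\rho_{k,j-1}$ lies in $\mathcal E_{j-1}^l$ for each $l\ne k$. It also lies in $\mathcal E^k_{j-1}$, so it is zero. This proves the first statement.

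For any $j\ge1$, identity (7) now reads

$$
S'_{k,a,j}=\rho_{k,0}S_{k,a,j}+\lambda^{(a+j)e_k}\rho_{k,j}.
$$

Work modulo $\mathcal E_j'^{\,k}$. This space contains the entries on the left. It also contains every $h_\beta$ in $S_{k,a,j}$ with $\max_l\beta_l<j$. What remains is

$$
\rho_{k,0}\sum_{l\ne k}\lambda^{ae_k+je_l}h_{l,j}+\lambda^{(a+j)e_k}\rho_{k,j}\equiv0 .
$$

By (G), $\rho_{k,j}$ and all $h_{l,j}$ with $l\ne k$ lie in $\mathcal E_j'^{\,k}$. Thus $\mathcal E_j^k\subseteq\mathcal E_j'^{\,k}$, and the two spaces are equal by dimension. This proves the second statement.

It also places $h'_{l,j}$ in $\bigcap_{k\ne l}\mathcal E_j^k$, so $h'_{l,j}$ is a multiple of $h_{l,j}$ by (3). Both forms have coefficient $1/j!$ on $t_0^j$, which proves the third statement.

The means are distinct, so the relabeling does not depend on $r$. All type moments therefore agree. Independence of the $h_\alpha$ in (2) then gives $\lambda'^\alpha=\lambda^\alpha$ in all $N$ groups. ∎

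**Proof of Theorem 3(a).** Let $\theta$ be generic, and let $\mathbb M\subset\mathbb C$ be the field generated by the observed moments. Let $f$ be a label-invariant polynomial with rational coefficients.

If an automorphism $\varphi$ of $\mathbb C$ fixes $\mathbb M$, then $\varphi(\theta)$ is a generic array with the same $M_m$. By Lemma 12 it is a relabeling of $\theta$, so $\varphi$ fixes $f(\theta)$. The fixed field of $\operatorname{Aut}(\mathbb C/\mathbb M)$ is $\mathbb M$. Hence

$$
q(M)\,f(\theta)=p(M),\qquad q(M)\ne0,
$$

for polynomials $p,q$ with rational coefficients in finitely many observed moments.

By algebraic independence, this is a polynomial identity in $\theta$. It therefore holds for every array, and $q(M)\ne0$ at every generic array. This proves the statement about rational functions. It also shows that any competitor, generic or not, has the same value of $f$.

It remains to recover the labeled moments. Order the types so that $\mu_{11}<\dots<\mu_{K1}$, and put $z=\sum_kk\,\mu_{k1}$. Its values $z^\tau$ under the $K!$ relabelings $\tau$ are distinct by genericity, and $z$ is the largest. For an entry $f$ of $\theta$, the polynomials

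$$
B(y)=\prod_\tau(y-z^\tau),\qquad B_f(y)=\sum_\tau f^\tau\prod_{\tau'\ne\tau}(y-z^{\tau'})
$$

have label-invariant coefficients, and

$$
f=B_f(z)\Big/\frac{dB}{dy}(z). \tag{10}
$$

A competitor has the same $B$ and $B_f$. Relabel it so that its value of $z$ is the largest root of $B$. Then (10) gives $\theta'=\theta$. Moments determine the true type laws by assumption, and they determine the membership laws because the simplex is compact. ∎

**Proof of Theorem 3(b).** If $N\le K$, let type $g$ have the observed law of group $g$, and give that group the constant membership $e_g$.

If $P\le K-1$ and the types are bounded, enclose all the observed supports in a simplex in $\mathbb R^P$. Take its $P+1\le K$ vertices as constant types, and take the barycentric coordinates of $X$ as the memberships.

Each construction reproduces the observed laws. Neither is generic, so neither is a relabeling of the true model. ∎

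**Proof of Corollary 4.** The coefficients of $B$ and $B_f$ are fixed rational functions of finitely many observed moments, with denominators that are nonzero at the truth. Substitute sample moments, and use in (10) the root of $B$ with the largest real part. The true roots are real and simple, so this rule is a smooth real function near the true moments. Define it arbitrarily wherever it fails. The central limit theorem and the delta method give the result. ∎

## Appendix B. Proofs for Sections 4 and 5

We keep the notation $R$, $q_k$ and $\Phi$ from the proof of Lemma 2.

**Proof of Theorem 6.** Take any $\sigma$ at which the types are regular.

*Means.* By (A3), the vectors $\lambda^\alpha$ of degree two are independent. So are those of degree one, since $\lambda^{e_k}=\sum_l\lambda^{e_k+e_l}$. Lemma 10 with $m=1$ gives $\mathcal E'_1=\mathcal E_1$ and $\mathcal E'_2=\mathcal E_2$. Thus $x'_k=\sum_j\Gamma_{kj}x_j$ for an invertible matrix $\Gamma$. Comparing coefficients of $t_0$ shows that its rows sum to one.

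The space $\mathcal E_2$ is spanned by the products $x_ix_j$ with $i\ne j$ and the forms $x_j^2+\sigma^2q_j$. By (6), $\mathcal E_2\cap R$ is spanned by the products alone. For $k\ne l$, the form $x'_kx'_l$ lies in this intersection, so $\Gamma_{kj}\Gamma_{lj}=0$ for every $j$.

Each column of $\Gamma$ therefore has exactly one nonzero entry, and $\Gamma$ is a permutation matrix. Relabel so that $x'_k=x_k$.

*Higher moments.* Suppose the type moments agree below order $m\ge2$. By (A3) at $m-1$ and at $m$, Lemma 10 applies with $d=m$ and with $d=m+1$. Hence $h'_{k,m}\in\mathcal E_m$, and for $l\ne k$,

$$
x_lh'_{k,m}=h'_{me_k+e_l}\in\mathcal E_{m+1}.
$$

By (3), $h'_{k,m}$ is a multiple of $h_{k,m}$. The coefficients of $t_0^m$ show that the two are equal. All type moments thus agree, and (2) gives equality of the membership moments.

*Dirichlet groups.* For each $m$, a maximal minor in (A3) is a rational function of the Dirichlet parameters. Some such minor is nonzero for suitable point masses, and point masses are limits of Dirichlet laws. That minor therefore vanishes only on a null set. Take the union over $m$. ∎

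**Proof of Corollary 7.** Write $X=(X^{(1)},X^{(2)})$, and let $h_\alpha$ and $\tilde h_\alpha$ be the forms of the two blocks. At $\sigma=0$ the $\tilde h_\alpha$ of each degree are independent by (A1). Outside a countable set of $\sigma$, they remain independent and the first block is regular.

Index the groups by polynomials $f$, setting $\lambda_f^\alpha=\mathbb E[U^\alpha f(X^{(2)})]$. Block independence gives, in both models,

$$
\mathbb E\big[f(X^{(2)})(t_0+t^\top X^{(1)})^m\big]/m!=\sum_{|\alpha|=m}\lambda_f^\alpha h_\alpha .
$$

Because the $\tilde h_\alpha$ are independent, every monomial in $U$ equals $\mathbb E[f(X^{(2)})\mid U]$ for some $f$. The Gram matrix $(\mathbb EU^{\alpha+\beta})_{|\alpha|=|\beta|=m}$ is nonsingular by the support assumption. Hence the vectors $\lambda^\alpha$ of each degree are independent.

The proof of Theorem 6 used only linear algebra on these vectors, so it applies. It identifies the first-block types and all the $\lambda_f^\alpha$. Taking $f=1$ gives the law of $U$. Finally,

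$$
\mathbb E\big[U^\alpha(t_0+t^\top X^{(2)})^m\big]/m!=\sum_{|\beta|=m}\mathbb E[U^{\alpha+\beta}]\,\tilde h_\beta ,
$$

and inverting the Gram matrix identifies the second-block moments. ∎

**Proof of Theorem 8.**

*Memberships.* Any three vectors $\lambda^\alpha$ of a common degree $m$ are independent. To see this, put $y=u/(1-u)$. Up to a positive factor depending on $g$, the entry $\lambda_g^{(i,m-i)}$ equals

$$
\int_0^1y^{c\pi_g}\,y^i\,u^{-1}(1-u)^{c+m-1}\,du .
$$

By the Cauchy–Binet formula for integrals, a $3\times3$ minor is an integral over $y_1<y_2<y_3$ of a product of two generalized Vandermonde determinants. Each determinant has a constant nonzero sign.

*Types.* Let $T_m=\Phi\big((x_1-x_2)^m\big)=\mathbb E\{t^\top(Y_1-Y_2)\}^m$. We need the $h_\alpha$ of each degree to be independent, and we need, for $m\ge2$,

$$
h_\alpha\ \ (|\alpha|=m+1),\quad x_1T_m,\quad x_2T_m\qquad\text{to be linearly independent.} \tag{11}
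$$

Apply (5) with $F=(x_1-x_2)^m$, and rescale as in Lemma 2. At $\sigma=0$ we obtain a basis of $R_{m+1}$ together with nonzero multiples of $q_1(x_1-x_2)^{m-1}$ and $q_2(x_1-x_2)^{m-1}$. These forms are independent by (6). So both requirements hold outside a countable set of $\sigma$.

*Gaussian types.* Absorb $\sigma$ into the covariances. Put $D=\partial_1+\partial_2$, so that $\partial_{t_0}\Phi=\Phi D$. Every $T_m$ is nonzero, because a Gaussian variable with positive mean has positive moments.

If $\Phi F=0$ with $F\ne0$ homogeneous, the last nonzero $D^jF$ is a multiple of a power of $x_1-x_2$. Then some $T_m$ vanishes, a contradiction. So $\Phi$ is injective.

Now suppose $(b_1x_1+b_2x_2)T_m=\Phi H$ with $H\in R_{m+1}$. The left side has degree at most one in $t_0$, so $D^2H=0$ and $H=(x_1-x_2)^m(a_1x_1+a_2x_2)$. Gaussian integration by parts gives

$$
\{(b_1-a_1)x_1+(b_2-a_2)x_2\}\,T_m=m\,(a_1q_1-a_2q_2)\,T_{m-1}. \tag{12}
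$$

Apart from a factor $t^\top\Delta$ when $m$ is odd, $T_m$ is the product of the quadratics

$$
(t^\top\Delta)^2+z^2(q_1+q_2)
$$

over the positive roots $z$ of the Hermite polynomial $\mathrm{He}_m$. These quadratics are positive semidefinite of rank at least two, and hence irreducible over $\mathbb R$. Distinct values of $z$ give nonproportional quadratics.

Consecutive Hermite polynomials have no common root. For $m\ge2$, some such quadratic therefore divides $T_m$ but not $T_{m-1}$. By (12) it divides $a_1q_1-a_2q_2$. Independence of $(t^\top\Delta)^2$, $q_1$ and $q_2$ forces $a_1=a_2=0$, and then $b_1=b_2=0$. This proves (11) for every $\sigma$.

*Induction.* The means are identified as in Theorem 6. Suppose the type moments agree below order $m\ge2$. By Lemma 10, $h'_{k,m}-h_{k,m}$ lies in $\mathcal E_m$. It does not involve $t_0$, so it equals $\kappa_kT_m$ for a constant $\kappa_k$.

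Choose $w\in\mathbb R^3\setminus\{0\}$ orthogonal to $\lambda'^{(m+1,0)}$ and $\lambda'^{(0,m+1)}$. The two expressions for $w^\top M_{m+1}$ give

$$
\sum_{|\alpha|=m+1}w^\top(\lambda^\alpha-\lambda'^\alpha)\,h_\alpha
=\kappa_1\,w^\top\lambda'^{(m,1)}\,x_2T_m+\kappa_2\,w^\top\lambda'^{(1,m)}\,x_1T_m .
$$

By (11), every coefficient on both sides is zero. In particular, $w$ is orthogonal to $\lambda^{(m+1,0)}$ and $\lambda^{(0,m+1)}$. It cannot be orthogonal to a third vector of that degree, so

$$
w^\top\lambda'^{(m,1)}=w^\top\lambda^{(m,1)}\ne0 .
$$

Thus $\kappa_1=0$, and likewise $\kappa_2=0$. All type moments agree, and (2) identifies the memberships. ∎

**Proof of Proposition 9.** Write $U=U_1$. Since $y(s)=v\mu_1+(1-v)\mu_2$,

$$
\mathbb E_g(X-y)(X-y)^\top=\mathbb E_g(U-v)^2\,\Delta\Delta^\top+\mathbb E_gU^2\,\Sigma_1+\mathbb E_g(1-U)^2\,\Sigma_2 .
$$

Also

$$
(U-v)^2=(1-v)^2U^2-2v(1-v)U(1-U)+v^2(1-U)^2 .
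$$

Column operations reduce the determinant of the coefficients to

$$
-2v(1-v)\det\big[\mathbb E_gU(1-U),\ \pi_g,\ 1-\pi_g\big]_{g=1,2,3}.
$$

For the Beta law, $\mathbb E_gU(1-U)=\frac{c}{c+1}\pi_g(1-\pi_g)$. The Vandermonde formula now gives (4).

The bound $|X|\le|Y_1|+|Y_2|$ controls fourth moments uniformly in $c$. By Chebyshev's inequality, with probability at least $1-\eta$ all empirical first and second moments have error at most $C_1/\sqrt{n\eta}$. The coefficients of the interpolating quadratic are fixed polynomials in these moments, so their error is at most $C_2/\sqrt{n\eta}$.

By (4), $(1+1/c)Q$ is a quadratic with two simple roots that does not depend on $c$. The line $y(s)$ does not depend on $c$ either. Simple roots are locally Lipschitz in the coefficients, which gives the stated bound once $C$ is large enough. ∎
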